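# Purity Contracts Exist Exactly up to Order Three

Claude

*Autonomous unpublished manuscript*

## Abstract

Symbolic execution assumes that unknown functions are pure. We ask whether a contract can enforce this assumption. The setting is call-by-value PCF, where the known program is pure and may raise labelled errors, and the unknown component may use mutable cells. A *purity contract* either blames or leaves the run unchanged. It lets an answer through only if a pure component could have produced it, and it never blames effects that no program can observe, such as caching.

We prove that purity contracts exist exactly at the types of order at most three. Polynomial overhead is achievable up to order two, and at no type of order three unless PTIME = PSPACE. Our contracts solve a counterexample problem at run time. For the lower bounds, we build components that use one local cell to bypass a hard search, which the contract must then carry out itself.

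The obstruction disappears at every type if the contract may blame unobservable effects, or may diverge instead of blaming.

**Keywords** Higher-order programs; contracts; observational purity; counterexamples

## 1. Introduction

Checking at run time that a first-order function behaves purely is easy: record each argument with its result, and complain when an old argument yields a new result. Nguyễn and Van Horn (2015) appeal to this idea. Their symbolic execution for PCF treats unknown values as pure. When they add mutable state, they suggest marking selected unknowns as pure, and a footnote adds that a stateful contract can enforce extensionality. Their unknowns, however, take functions as arguments, and functions cannot be looked up in a table. What contract should guard such an unknown, and does one exist?

Earlier work comes close from two sides. Static methods verify *observational purity*, which permits private effects such as caches, for first-order procedures (Barnett et al. 2004; Naumann 2007; Arora et al. 2019). Game semantics describes the traces of pure higher-order code by *innocence* (Hyland and Ong 2000), a condition that a monitor could check. But a cache is not innocent, so that monitor would blame components that no pure client can tell from pure ones. We know of no result on enforcing observational purity at higher types.

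We answer the question at every simple type, for pure call-by-value programs with labelled errors and components with mutable cells. The link with counterexamples runs in both directions. A contract can treat its own log as a small program and search for a pure counterexample to it. Conversely, any purity contract can be forced to perform such a search.

**Contributions**

1. We construct a purity contract at every type of order at most three, with polynomial overhead up to order two.
2. We show that polynomial overhead at any type of order three would imply PTIME = PSPACE.
3. We show that no type of order four or more has a purity contract. The proof includes a short derivation of a call-by-value form of Loader's undecidability theorem (Loader 2001).
4. We show that either of two relaxations restores enforcement at all types.

**Outline** Section 2 presents the ideas through examples. Section 3 gives the model and the main theorems, and Section 4 gives the relaxations. Section 5 discusses related work and Section 6 concludes. The appendix proves the lemmas.

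## 2. Worked examples

The following component caches a call to its argument.

```
let w f =
  let c = ref None in
  fun n ->
    if !c = None then c := Some (f 0);
    get !c + n
```

In `let h = w f in h 1 + h 1`, the first call of `h` consults `f` and the second does not. No pure function has that trace. Yet no pure client can distinguish `w` from `fun f n -> f 0 + n`, so a contract should accept it.

It is not enough to check that equal inputs give equal outputs. Suppose a component of type (nat → nat) → nat is called three times, with the following history, adapted from Berry (1978).

| call | what it learned about its argument f | result |
|---|---|---|
| 1 | f 0 = 0, f 1 = 1 | 1 |
| 2 | f 1 = 0, f 2 = 1 | 2 |
| 3 | f 2 = 0, f 0 = 1 | 3 |

The three arguments are visibly different. But a non-constant pure component starts every call with the same query, and no point was queried in all three calls. If the arguments raise errors at the remaining points, then no pure component survives this run. The contract must blame.

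The last example shows why the decision can be hard. A program passes one of the objects ψ₁, …, ψₙ to the component and expects the bit bᵥ for ψᵥ. Whether a pure function can deliver these bits may be a difficult question. Give each object an extra method `tag`, which passes the object's index to a callback and then returns 0. A pure caller gains nothing, because the index cannot leave the callback. A caller with a cell can store it:

```
let u psi =
  let c = ref 0 in
  psi.tag (fun w -> test w psi; c := w);
  if !c <> 0 then b (!c) else x psi
```

Here `test w psi` confirms that `psi` does everything that object number `w` does. If `x` is a pure solution, the shortcut returns what `x` would have returned, so `u` must not be blamed. If there is no pure solution, the same run must be blamed. The run never calls `x`, so the contract has to settle the question alone.

## 3. Formal model with stateful PCF

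### 3.1 Syntax and contracts

Types are T ::= nat | T → T, with ord(nat) = 0 and ord(A → B) = max(ord A + 1, ord B). The language is call-by-value PCF with:

- recursion and total primitives for arithmetic and comparison;
- labelled errors err_ℓ, which halt the run;
- cells holding values of any type.

One error, `blame`, is reserved for contracts, and `loop` is a divergent term. A term is *pure* if it uses no cells. An *answer* is a numeral or an error. Two runs *agree* if they have the same answer or both diverge.

A *program* is a closed pure value P : T → nat that does not mention `blame`. A *component* is a closed term W : T containing no errors; we model its own failures as divergence. A *pure component* is a component that is a pure value.

**Definition 1.** A component W is *observationally pure* if there is a pure component V such that P W and P V agree for every program P.

**Definition 2.** A *contract* at T is a closed term C : T → T such that, for all P and W, the run P (C W) ends in `blame` or agrees with P W.

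- C is *sound* if every answer of P (C W) other than `blame` is the answer of P V for some pure component V.
- C is *tolerant* if P (C W) never ends in `blame` when W is observationally pure.
- C is *efficient* if, whenever P W halts in time t, the run P (C W) halts in time polynomial in t and the sizes of P and W.

A *purity contract* is a sound and tolerant contract.

Soundness is what symbolic execution needs: if P has no pure counterexample, then no contracted component triggers an error of P. Time is measured on an environment machine, with arithmetic charged by bit length, so the language and Turing machines simulate each other with polynomial overhead. The identity is an efficient purity contract at nat, so from now on T is a function type.

### 3.2 Trees and tables

The *payload* ⟨v⟩ of a value is v itself if v is a numeral, and ⋆ otherwise. A *move* is `app a` or `ret a`, where a is a payload. An *address* α is a sequence of moves, and #α is its length.

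A closed pure value M determines a labelled tree of addresses. Each node α carries an open term M_α, starting with M_ε = M. We evaluate M_α, treating its free function variables z_i as values. Below, â is a if a is a numeral, and z_{#α+1} if a = ⋆. Payloads must respect types, and `app` children exist only when v is a function.

| M_α evaluates to | label of α | children and their terms |
|---|---|---|
| a value v | return ⟨v⟩ | α·app a, with term v â |
| K[z_i v] | call i ⟨v⟩ | α·ret a, with term K[â]; α·app a, with term v â |
| err_ℓ | err_ℓ | none |
| nothing | loop | none |

Conversely, a labelling determines a possibly infinite term, its *driver* D_ε:

```
D_α = n                                 if the label is  return n
D_α = H_α                               if the label is  return ⋆
D_α = let u = z_i n   in D_(α·ret u)    if the label is  call i n
D_α = let u = z_i H_α in D_(α·ret u)    if the label is  call i ⋆
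D_α = err_ℓ or loop                     if so labelled
H_α = λu. D_(α·app u)
```

If u is a number, D_(α·m u) branches on it. If u is a function, it binds z_{#α+1} to u and continues at α·m ⋆. A run *visits* α when it starts to evaluate D_α.

Suppose we label finitely many addresses and give all others one default label, either an error or `loop`. The driver is then an ordinary pure term, which we call a *table*.

### 3.3 The monitor

The monitor reconstructs the visited part of the program's tree. It is parameterized by a check `ok`. The wrapper `in` handles values that travel to the program, and `out` handles values that leave it. Both are the identity at nat. Logs and addresses are coded as numerals.

```
C = λw. let log = ref {ε ↦ return ⋆}, here = ref ε in
        visit (app ⋆); in(w, 1)

visit β = here := β;
          if β ∉ dom(!log) and not ok(!log, β) then blame

in(w, j) = λv. let α = !here in
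               log[α] := call j ⟨v⟩;
               let u = w out(v, α) in
               visit (α·ret ⟨u⟩); in(u, #α+1)

out(v, α) = λu. visit (α·app ⟨u⟩);
                let v' = v in(u, #α+1) in
                let γ = !here in
                log[γ] := return ⟨v'⟩; out(v', γ)
```

The first lemma says that trees and logs are faithful.

**Lemma 1 (Replay).**

(a) A closed pure value and its driver agree in every context, stateful or not.

(b) If every check succeeds, P (C W) agrees with P W. After the root, the monitor visits the same addresses as the driver of P applied to W, in the same order, and it records their true labels.

In particular, C is a contract whenever `ok` is total and computable.

### 3.4 Checking the log

A pair (L, β) *arises with* W if it is passed to `ok` while W is monitored against some program. Let Q_{L,β} be the table with the labels of L, the error `hit` at β, and the error `miss` elsewhere. The pair is *feasible* if Q_{L,β} V ends in `hit` for some pure component V. Thus feasibility is a counterexample problem for a finite program.

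Call `ok` *adequate* if, among the pairs that arise, it accepts only feasible ones and accepts all that arise with an observationally pure component.

**Lemma 2.** If (L, β) arises with W, then Q_{L,β} W ends in `hit`. If `ok` accepts only feasible pairs, the monitor is sound. Hence feasibility is adequate, and every total computable adequate check yields a purity contract.

**Lemma 3.** If ord T ≤ 3, feasibility is decidable.

**Lemma 4.** If ord T ≤ 2, there is an adequate check that runs in polynomial time, and the resulting monitor is efficient.

### 3.5 Separation problems

The objects of Section 2 have one of two types, of orders two and three:

S₂ = nat → (nat → nat) → nat

S₃ = nat → (nat → nat) → ((nat → nat) → nat) → nat

Their arguments are an operation number o, inputs y, and a continuation k. For S₂, omit k throughout.

A *service* ψ is given by finitely many rows (o, y₀, F, b). Here o ≥ 1, y₀ is a finite partial function, b is a bit, and F is a finite set of finite partial functions with a common domain (F is empty for S₂). Rows with the same o have distinct functions y₀ with a common domain. The row says:

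> ψ o y k returns b if y extends y₀ and k f = b for every f ∈ F.

If no row applies, ψ diverges. A service is a pure term λo y k. …, which reads y, selects a row, and calls k on each member of F.

A *separation problem* is a list of services ψ_w with target bits b_w. We call the indices w *worlds*. A *separator* is a pure component X with X ψ_w = b_w for every w.

The next lemma formalizes the last example of Section 2.

**Lemma 5 (Contracts decide separation).** Let m ∈ {2, 3}, and let C be a purity contract at a type of order greater than m. From a separation problem over S_m one can compute, in polynomial time, a program P and a component W such that P W halts in polynomial time, and P (C W) answers 0 if and only if a separator exists.

**Lemma 6.** Existence of a separator over S₂ is PSPACE-hard.

**Lemma 7.** Existence of a separator over S₃ is undecidable.

### 3.6 Existence and cost of purity contracts

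Theorem 1 says that the contract suggested by Nguyễn and Van Horn exists well beyond first order. It follows from Lemmas 2, 3 and 4.

**Theorem 1 (Enforcement up to Order Three).** Every type of order at most three has a purity contract. Every type of order at most two has an efficient one.

Theorems 2 and 3 say that both bounds are sharp. The run P (C W) of Lemma 5 always halts, since C is a contract, so evaluating it decides separation. If C is efficient, this takes polynomial time. Lemmas 6 and 7 then give the two theorems.

**Theorem 2 (Cost at Order Three).** If some type of order three has an efficient purity contract, then PTIME = PSPACE.

**Theorem 3 (Impossibility from Order Four).** No type of order four or more has a purity contract.

Both lower bounds hold even if tolerance is required only for components whose sole effect is one cell of type nat, allocated afresh at each call. They apply to all contracts, including those that make extra calls to the component.

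## 4. Extensions

Theorem 3 depends on tolerating hidden effects and on reaching a verdict. Giving up either requirement removes the obstruction.

### 4.1 Blaming hidden effects

**Theorem 4.** Every type has a sound contract that never blames a pure component.

*Proof.* Let the monitor count its visits. At visit number c, let `ok` try all error-free tables V that have at most c labels other than `loop` and whose numerals are bounded by those of (L, β). It accepts if some Q_{L,β} V ends in `hit`. This search is finite, since tables have no recursion other than the recognizable term `loop`. The contract is sound by Lemma 2.

Suppose W is pure. Then Q_{L,β} W reaches `hit` at visit number c. Replace W by its driver. By Lemma 1(a), this preserves the number of visits, because a context can count them. The two drivers take turns, so the driver of W visits at most c addresses. Relabel all the others `loop`. As in Section A.3, the resulting table uses only numerals within the bound, so the search finds it. ∎

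### 4.2 Diverging instead of blaming

**Theorem 5.** Every type has a wrapper C that is sound and never blames, such that P (C W) agrees with P W whenever W is observationally pure, and otherwise agrees with it or diverges.

*Proof.* Let `ok` run Q_{L,β} V for all pure components V in dovetailed fashion, and accept when one ends in `hit`. Apply Lemmas 1 and 2. ∎

## 5. Related work

**Higher-order Counterexamples** Our question comes from Section 4.4 of Nguyễn and Van Horn (2015). We do not use their generator as the check, because its shapes apply an argument of type nat → nat at most once. A program may fail only when λx.0 and the indicator functions of 1 and 2 receive three different results, and that requires two applications. Their completeness theorem, as printed, misses this case. You et al. (2021) give canonical inputs that allow repeated applications, together with a search that eventually finds any bug. A contract also needs the search to stop when there is none.

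**Contracts** Our wrappers follow Findler and Felleisen (2002). Temporal contracts (Disney et al. 2011) and trace contracts (Moy and Felleisen 2023) provide general means to monitor histories. Our results determine when one particular property can be enforced by such means.

**Observational Purity** Barnett et al. (2004), Naumann (2007) and Arora et al. (2019) verify observational purity from the source code of first-order procedures. Hofmann et al. (2010) characterize pure second-order functionals by parametricity. Longley (1999) shows that effects can implement extensional functionals that no pure program computes. None of these works asks when a run-time monitor exists.

**Games and Definability** The trees of Section 3.2 are the eager normal forms of Lassen (2005), or equivalently innocent strategies (Hyland and Ong 2000; Honda and Yoshida 1999). Churchill et al. (2010) build tests from finite sets of views, as we do with Q_{L,β}. Koutavas et al. (2023) record such views to decide what a pure context may do next. Lemma 1 and Theorem 4 are natural consequences of that body of work.

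Lemma 3 is a call-by-value counterpart of the second-order definability result of Sieber (1992). Lemma 7 is a call-by-value form of the theorem of Loader (2001). We prove it directly, and differently, to obtain the exact type S₃. The proof borrows the idea of a dictatorship test (Bellare et al. 1998) and a classical ultrafilter argument (Galvin and Horn 1970).

These definability results do not by themselves limit contracts. A contract need only accept the runs of observationally pure components, and those might have formed an easy class. Lemma 5 shows that they do not.

## 6. Conclusion

For pure call-by-value programs with labelled errors, a contract can enforce observational purity of a stateful component exactly up to order three. Unless PTIME = PSPACE, it can do so efficiently exactly up to order two. From order four on, a sound monitor must either blame some harmless component or sometimes fail to reach a verdict. We leave open the exact cost at order three.

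## Appendix A. Proofs

### A.1 Proof of Lemma 1

Let every check succeed. The monitor's cells then affect nothing else, and with the cells erased, `in` and `out` are η-expansions. So M and out(M, ε) agree in every context. It remains to compare out(M, ε) with the driver of M.

Consider a piece of the driver at address α whose variables z_j are bound to values u_j. Let σ substitute in(u_j, j) for z_j, where u_j is itself translated as follows. Let v_α and K_α be the value and context found by evaluating M_α.

- A closure H_α becomes out(v_α σ, α).
- A running D_α becomes M_α σ inside the pending `let v'` of `out`, with `here` = α.
- A waiting frame `let u = [ ] in D_(α·ret u)` becomes the pending `let u` of `in`, inside K_α σ, inside the pending `let v'`.

Extend this translation to the surrounding context and store.

Since σ substitutes values, M_α σ evaluates as M_α does. It therefore diverges, raises an error, returns to `out`, or calls `in`, exactly as the label of α says. In the last two cases the wrapper records that label. When H_α is applied, or a waiting frame receives a value, the wrapper visits the same child as the driver and starts that child's term.

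So each driver step is matched by one or more steps, and both runs are deterministic. This proves (a). Part (b) follows because P (C W) is the run of out(P, ε) W without its last write to the log. ∎

### A.2 Proof of Lemma 2

When β is visited for the first time, the domain of L is the set of addresses visited earlier. A driver consults only the labels it visits. So the driver of P and the table Q_{L,β} behave identically on W until β is reached, and Q_{L,β} W ends in `hit`. If W is observationally pure, the pair is therefore feasible.

For soundness, suppose P (C W) has an answer other than `blame`, and let β be the last address visited. Its label is either that error or the program's final return. This was the first visit to β, since an earlier one would have ended the run. So `ok` accepted (L, β), and Q_{L,β} V ends in `hit` for some pure V. That run stays in dom L until it reaches β. The driver of P does the same on V, so P V has the required answer. ∎

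### A.3 Proof of Lemma 3

Let Q = Q_{L,β}, and let N bound its numerals. Suppose Q V ends in `hit`. Replace V by its driver and relabel its unvisited addresses `loop`, obtaining a table. When two tables interact, each numeral is a literal of one and is immediately tested by the other. Q sends no numeral above N, and it answers such a numeral with `miss`. So we may assume that V is a table with numerals at most N.

Interpret nat as {0, …, N}. Interpret A → B as the set of all functions from ⟦A⟧ to ⟦B⟧ + {hit, fail}, reading `miss` and `loop` as the exception fail. All these sets are finite, and Q V ends in `hit` exactly when it denotes hit. It suffices to compute the denotations of the tables V.

Write T = A₁ → ⋯ → A_h → nat, and call the arguments a₁, …, a_h. Each A_i has order at most two, so the closures that V passes to a_i bind only numbers. Hence every function variable of V is either some a_i or the let-bound result of a partial application.

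Replace each use of a variable of the second kind by the application a_i v₁ ⋯ v_m that produced it, keeping the original `let` for its effect. This preserves the denotation, since that application returned normally. Numbers are tested at once and not used again. The result is generated by the following grammar, in which Γ is a set of function-typed arguments a_i and S is a subexpression of T:

```
Comp(Γ,S)    ::= loop | Val(Γ,S)
               | let u = a Val(Γ,B1) … Val(Γ,Bm) in Next(Γ,S)    (a ∈ Γ)
Val(Γ,nat)   ::= 0 | … | N
Val(Γ,nat→S) ::= λu. Next(Γ,S)
Val(Γ,Ai→S)  ::= λai. Comp(Γ∪{ai},S)
```

The last production is for the suffixes of T at which A_i is a function type. Next(Γ,S) is a case analysis on u with N + 1 branches Comp(Γ,S) if u is a number, and is Comp(Γ,S) otherwise.

Conversely, every term generated by Val(∅,T) is a pure component. There are finitely many nonterminals and productions, and each nonterminal has denotations in a finite set. So we can compute all the denotations by iterating to a fixed point. ∎

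### A.4 Proof of Lemma 4

Write T = A₁ → ⋯ → A_h → nat with ord A_i ≤ 1. Put Q = Q_{L,β} and Δ = dom L ∪ {β}.

Every `app` move after the first carries a numeral. So every call in Q is to the component or to one of its partial applications. A call node α thus has a *chain* α₁, …, α_r = α, consisting of the calls that supplied the successive arguments. Each node of the chain lies at or below a `ret` child of the previous one.

The *outcome* of an application is the payload of its value, or the error it raises. The check consists of two tests.

**Test 1.** Every call node has at most one `ret` child in Δ.

Let d(α) be the payload of this child, or `hit` if there is none. The *stub* s_α is the argument that Q passes at α, with every call inside it, at a node γ, replaced by the outcome d(γ). A stub is a numeral or a closed first-order table.

**Test 2.** There is a pure component V such that V s_{α₁} ⋯ s_{α_r} has outcome d(α) for every call node α.

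*Observationally pure components pass.* Let (L, β) arise with W, and let V be as in Definition 1. Every non-root γ ∈ Δ was checked with some log L′ ⊆ L, and Q_{L′,γ} V ends in `hit` by Lemma 2. So the run Q V visits every node of Δ and ends at β.

By induction on addresses, the application evaluated at a call node is the same closed pure term at every visit, so it has a single outcome. If it returns, exactly one `ret` child is visited, and that child is in Δ. Otherwise no `ret` child is visited, and the outcome is `hit`. So Test 1 holds, and every call at α has outcome d(α). Replacing the inner calls by their outcomes gives Test 2.

*Pairs that pass are feasible.* Let V satisfy Test 2. List the nodes depth first, placing each node after its `app` subtrees and before its `ret` subtrees. We show by induction along this list that, in the run Q V, every call at α has outcome d(α).

The calls made by the arguments of α₁, …, α_r lie in `app` subtrees of these nodes, so they precede α. By induction, the arguments behave as their stubs, and Test 2 gives the claim.

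The top-level computation of Q therefore follows `ret` children in Δ. It meets only call nodes of L, since the monitored run had not finished. So it reaches β or a call with outcome `hit`.

*Test 2 takes polynomial time.* Fix r, and consider the call nodes whose chains have length r. A *query* consists of an index i ≤ r and numerals n₁, …, n_m occurring in (L, β), where m ≥ 0 is at most the arity of A_i. The *reply* of α is the outcome of s_{α_i} n₁ ⋯ n_m. Since T is fixed, there are polynomially many queries.

A set J of nodes is *settled* if it is empty, or d is constant on J and is not `hit`. A query is *useful* for J if:

- no node of J replies `miss`;
- every node that replies `hit` has d = `hit`; and
- some node replies `hit`, or two replies differ.

Start with all the nodes. Given an unsettled set, choose any useful query, discard the nodes that reply `hit`, split the rest by reply, and recurse. Fail if there is no useful query. Each step discards or splits, so there are linearly many steps.

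If this succeeds for every r, it yields a decision tree for each r. The component that runs the r-th tree after receiving its r-th argument satisfies Test 2.

Conversely, let V satisfy Test 2 and let J be unsettled. If a numeric argument varies over J, it gives a useful query with m = 0. Otherwise, evaluate V on the stubs of all nodes of J side by side. The evaluations take the same steps until an application of a stub, or of a partial application of one, gives an error or differing replies. This must happen, or J would be settled. The outcome d(α) is never `miss`, so the numerals of this query occur in (L, β), and the query is useful. Hence the procedure cannot fail.

*The monitor is efficient.* Wrappers accumulate on values that cross the boundary repeatedly. Applying a value with j wrappers adds j wrappers to its argument and j to its result, and both have smaller types. A value of type T has at most one wrapper. By downward induction on the subexpressions of T, every value has polynomially many wrappers in the length of the unmonitored run. So the number of visits and the size of the log are polynomial. ∎

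### A.5 Proof of Lemma 5

In the remaining proofs, ⊑ is the order in the usual domain model of call-by-value PCF, with errors read as ⊥. Pure terms are monotone, and a closed pure term evaluates to a numeral exactly when it denotes that numeral (Winskel 1993, Chapter 11).

*Changing types.* Let T₀ = nat and T_{j+1} = T_j → nat. For every type B = B₁ → ⋯ → B_h → nat of order at least j, there are pure terms e : T_j → B and p : B → T_j with p (e v) equivalent to v. To define them, let the d_i be constant dummy values.

- For j = 0, put e n = λb₁…b_h. n and p g = g d₁ ⋯ d_h.
- For j > 0, choose B_i of order at least j − 1, with terms e′ and p′ for T_{j−1}. Put e f = λb₁…b_h. f (p′ b_i) and p g = λx. g d₁ ⋯ (e′ x) ⋯ d_h, with e′ x in position i.

Write a::f for λx. if x = 0 then a else f (x−1), and write tl f for λx. f (x+1). Convert between S_m and T_m as follows:

```
m = 2:  enc ψ = λg. ψ (g 0) (tl g)
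        dec Φ = λo y. Φ (o::y)

m = 3:  enc ψ = λG. ψ (G (λx.0)) (λn. G (λx. n+2)) (λf. G (1::f))
        dec Φ = λo y k. Φ (λg. case g 0 of
                                 0 → o | 1 → k (tl g) | n+2 → y n)
```

Let T = A₁ → ⋯ → A_h → nat have order greater than m. Choose A_i of order at least m, with terms e and p for T_m. Define

lift X = λa₁…a_h. X (dec (p a_i)),

use G ψ = G d₁ ⋯ (e (enc ψ)) ⋯ d_h.

For ψ of the form λo y k. …, the term use (lift X) ψ is equivalent to X ψ. Only arithmetic and β and η for values are needed, so this also holds for stateful X.

*Tests.* Number the worlds 1, …, n. For a row (o, y₀, F, b), let k_F read its argument on the common domain of F, return b if the restriction lies in F, and diverge otherwise. Let `test w φ` check that φ o y₀ k_F = b for every row of ψ_w. It diverges if a check fails or w is out of range.

If a row applies to y and k, then y₀ ⊑ y and k_F ⊑ k. So, writing φ̂ = λo y k. φ o y k, for pure φ we have

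  `test w φ` returns if and only if ψ_w ⊑ φ̂.  (∗)

*The component.* With k₀ a dummy continuation, define:

```
ψ_w⁺ = λo y k. if o = 0 then (y w; 0) else ψ_w o y k

U_X  = λφ. let c = ref 0 in
           φ 0 (λw. test w φ; c := w; 0) k₀;
           if !c ≠ 0 then b_(!c) else X φ̂

V_X  = λφ. φ 0 (λw. test w φ; 0) k₀; X φ̂
```

We claim that if X is a separator, then U_X and V_X agree in every pure context. Translate a configuration of the stateful run by deleting the allocations and assignments and replacing each final conditional by X φ̂.

Ordinary steps are matched one for one. Bookkeeping steps are matched by no step, and only finitely many of them occur in succession. The remaining case is a conditional that reads w ≠ 0 and returns b_w. Then `test w φ` returned earlier for the same φ, so its translation also returns. By (∗) and monotonicity, the translation of X φ̂ evaluates to b_w, which matches the step.

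The translation thus preserves answers and infinite runs, which proves the claim. So lift U_X is observationally pure.

*The reduction.* Let X₀ = λφ. loop and W = lift U_{X₀}. Let P G answer 0 if use G ψ_w⁺ = b_w for every w, and 1 otherwise.

Since ψ_w ⊑ ψ_w⁺, the call U_{X₀} ψ_w⁺ passes its test, stores w, and returns b_w. So P W answers 0. Each row is tested once and the conversions have fixed size, so the run takes polynomial time. As C is a contract, P (C W) ends in 0 or `blame`.

Suppose it ends in 0. Soundness gives a pure V with use V ψ_w⁺ = b_w for all w. By monotonicity,

λφ. use V (λo y k. if o = 0 then 0 else φ o y k)

is a separator.

Conversely, let X be a separator. The run P (C W) halts, so it never applies X₀. It is therefore unchanged when X₀ is replaced by X. The component lift U_X is observationally pure, so by tolerance the answer is 0. ∎

### A.6 Proof of Lemma 6

A service does nothing until it has all its arguments, so here and in Section A.7 we treat a full application of φ as a single call. Evaluating a term with φ left free gives a common initial part of its evaluations in all worlds.

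We reduce from the truth of quantified Boolean formulas (Stockmeyer and Meyer 1973). Let Θ have variables x₁, …, xₙ, quantified in that order, and a matrix in conjunctive normal form. The *goals* are the numbers 1, …, n+1 and the clauses. The worlds are the goals, the literals, and one extra world Z.

Each operation has a *head* goal and a list of *premises*, and it may *require* a literal. A premise is a pair (g, D), where g is a goal and D is a set of at most one literal. The operations are:

- for existential x_i and each literal ℓ over x_i: head i, with the premise (i+1, {ℓ});
- for universal x_i: head i, with the premises (i+1, {x_i}) and (i+1, {¬x_i});
- head n+1, with a premise (κ, ∅) for every clause κ;
- for each clause κ and each ℓ ∈ κ: head κ, with no premises, requiring ℓ.

Write [·] for truth values as bits. The service ψ_w diverges on an operation that requires w. On any other operation, it demands y t = [w = g] for each premise number t, say (g, D), with w ∉ D. It then returns [w = head]. The target b_w is 1 exactly at goal 1. This problem has polynomial size.

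For a set Λ of literals, define inductively that (g, Λ) is *won* if some operation with head g has its required literal, if any, in Λ, and has (g′, Λ ∪ D) won for each premise (g′, D). Winning is monotone in Λ, and (1, ∅) is won exactly when Θ is true.

If (g, Λ) is won, some term evaluates to [w = g] in every world w ∉ Λ. Indeed, call the winning operation, and answer each premise with the term given by induction. So a separator exists if Θ is true.

For the converse, let J(Λ) consist of all worlds except the literals in Λ and the goals g with (g, Λ) won. Then Z ∈ J(Λ), and J(Λ ∪ D) ⊆ J(Λ) ∖ D.

*Claim.* A pure term M(φ) of type nat that returns in all worlds of J(Λ) has the same value in all of them.

We use induction on the length of its evaluation in Z, for all Λ at once. Evaluate M with φ free. If this gives a numeral, we are done. Otherwise it reaches K[φ o y], and this call returns throughout J(Λ). So o is an operation, and its required literal, if any, is in Λ.

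Consider premise number t, say (g, D). The term y t has value [w = g] throughout J(Λ ∪ D). Its evaluation in Z is a proper part of that of M, so by induction its value is constant, and hence 0. Therefore g ∉ J(Λ ∪ D), which means that (g, Λ ∪ D) is won.

It follows that the head of o is won at Λ, so the call returns 0 throughout J(Λ). The induction hypothesis for K[0] proves the claim.

If Θ is false, then J(∅) contains both Z and goal 1. Their targets differ, so there is no separator. ∎

### A.7 Proof of Lemma 7

We reduce from the word problem for semigroups, which is undecidable (Post 1947). An instance gives finitely many equations between nonempty words, and asks whether the nonempty words s and t are equal modulo these equations.

*Plans.* A *token* is a triple (a, e, e′), where a is a letter and e, e′ are *marks* from {0, 1, ◁, ▷}. Let Tok be the set of tokens, coded as numerals. A *path* spelling a₁⋯a_p from e₀ to e_p is a list of tokens (a_i, e_{i−1}, e_i). It is *fresh* if its interior marks are bits.

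There are three kinds of operation.

- *Start* has no inputs. It outputs any fresh path spelling s from ◁ to ▷.
- *Rewrite* u ⇒ v exists for each equation, read in either direction. It accepts a path spelling u, and outputs any fresh path spelling v between the same two marks.
- *Stop* accepts a path spelling t from ◁ to ▷, and has no outputs.

A *plan* is a sequence of steps. Each step names an operation and selects its inputs, by position, from the tokens output earlier. An *execution* chooses the outputs of each step. A plan is *safe* if every step accepts its inputs in every execution. It is *complete* if its last step, and no other, is Stop.

*A safe complete plan exists if and only if s = t.* A derivation of t from s gives such a plan directly.

Conversely, a safe plan builds a graph. Its vertices are ◁, ▷, and one vertex for each interior mark that a step generates. Its edges are the token positions. The interior vertices receive independent bits, so any two distinct vertices have different marks in some execution. By safety, the inputs of each step therefore form a path in the graph. A Rewrite adds a new path between the same two vertices.

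Assign elements of the presented monoid to the vertices. Put μ(◁) = 1 and μ(▷) = s, and give each new vertex its value by multiplying along its new path. Every edge from x to x′ with letter a then satisfies μ(x)a = μ(x′). For the last edge added by a Rewrite, this holds because u = v. The inputs of Stop now give t = s.

*Worlds.* Every input and output has two *copies*, numbered 1 and 2. The entry y(j, c) is copy c of input j, and outputs are indexed in the same way. There are worlds Z, O₁, O₂ and R, and a world B_π for every map π : Tok → Tok. The target is 1 in Z and 0 elsewhere.

| world | reads | accepts | calls k on |
|---|---|---|---|
| Z | nothing | always | the empty function |
| O_c | copy c | any tokens | every assignment of tokens to copy c of the outputs |
| B_π | both copies | tokens with copy 2 = π(copy 1) | every assignment with copy 2 = π(copy 1) |
| R | copy 1 | what the operation accepts | every output the operation allows, in copy 1 |

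The service ψ_w returns b_w provided that all these calls return b_w. For Stop it makes no calls. All services except ψ_Z lie below ⊤ = λo y k. 0.

*A plan gives a separator.* Given a safe complete plan with operations o₁, …, o_m, take

λφ. φ o₁ y₁ (λf₁. φ o₂ y₂ (λf₂. ⋯ φ o_m y_m k₀)).

Here y_i(j, c) forwards copy c of the token selected as input j of step i. Forwarded tokens are always accepted in Z, O_c and B_π. They are accepted in R because the plan is safe.

*A projection fact.* Suppose G : Tokⁿ → Tok satisfies G(π**a**) = π(G(**a**)) for every π, where π acts coordinatewise. We show that G is a projection, and in particular that n ≥ 1.

Name three distinct tokens 0, 1 and 2. Call a set of coordinates *large* if G maps its indicator tuple to 1. Taking π to be the indicator of a token c shows that G(**a**) = c exactly when {i : a_i = c} is large.

If **a** has entries in {0, 1, 2}, then G(**a**) is among these three tokens: take π to fix them and send all other tokens to 0. Hence, in every partition of the coordinates into three possibly empty parts, exactly one part is large.

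It follows that the empty set is not large, and that two large sets always meet. A minimal large set cannot be split into two nonempty parts, so it is a singleton {i}. Every large set contains i, and so G(**a**) = a_i.

*A separator gives a plan.* Consider a safe plan without Stop that has m steps and n output tokens. An *environment* assigns finite functions to f₁, …, f_m. The environments of each world are:

- in Z, the one with all functions empty;
- in O_c, any **a** ∈ Tokⁿ, stored in copy c only;
- in B_π, any **a** in copy 1, together with π**a** in copy 2;
- in R, any execution of the plan, stored in copy 1 only.

A pure term M(φ, f₁, …, f_m) *wins* after the plan if it evaluates to b_w in every world w and every environment of w. If X is a separator, then X φ wins after the empty plan.

We show that if M wins, then the plan extends to a safe complete one. The induction is on the length of the evaluation of M in Z.

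Evaluate M with its variables free. It cannot diverge. It cannot return a numeral, since the targets differ. It cannot call some f_i, since that diverges in Z. So it reaches K[φ o y k], and this call returns in every world and environment. In particular, o is an operation.

Fix an input j. Let G_c(**a**) be the value of y(j, c) when φ = ⊤ and **a** is stored in copy c only. World O_c and monotonicity show that G_c is a total map from Tokⁿ to Tok.

Now take the environment (**a**, π**a**) of B_π. The value of y(j, 1) there and the value G₁(**a**) are both defined. Both lie below the value of y(j, 1) for φ = ⊤ in that environment, so they are equal. Likewise, y(j, 2) has the value G₂(π**a**). Since B_π accepts its inputs,

G₂(π**a**) = π(G₁(**a**)).

Taking π to be the identity gives G₁ = G₂. By the projection fact, this map selects a fixed token position. By monotonicity, y(j, 1) selects the same position in R.

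Append the step that applies o to the positions selected in this way. World R accepts these inputs in every execution, so the longer plan is safe. If o is Stop, we are done.

Otherwise, each service has demanded k f = b_w for exactly those f that extend its environment to an environment of the longer plan. So k f_{m+1} wins after the longer plan. Its evaluation in Z is a proper part of that of M, and the induction hypothesis applies. ∎
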